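# Nonlinear filtering in discrete time: faster convolution filters by sharing the simulated noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampled convolution filter of Rossi and Vila estimates the filter density of a $d$-dimensional state from $q$-dimensional observations without evaluating a likelihood. With $n$ simulations per step, under a Sobolev condition of order $s$ and a moment condition, its mean $L_1$ error is $O(n^{-s/(2s+d+q)})$. Suppose also that the observation function is $\alpha$-Hölder in the state, with a known modulus, and that the predictive density of the observation is bounded. We construct a filter, using $O(n)$ simulator calls per step on average, for which $d+q$ is replaced by $d+q-\min(d,\alpha q)$. In the Lipschitz case this is $\max(d,q)$. A logarithmic factor is lost when $d=\alpha q$. Up to that factor, the rate is minimax at each fixed time among filters that learn the observation law by simulation. No filter that uses each simulated noise only once can improve on $d+q$. For nonnegative kernels ($s\le2$), the earlier time factor $2^t-1$ also becomes $t$.

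## 1. Introduction

A filter computes the law of the hidden state $x_t\in\mathbb R^d$ of a dynamical system given observations $y_1,\dots,y_t\in\mathbb R^q$. Particle filters (Gordon et al., 1993) do so by weighting simulated states with their likelihood. Kernel smoothing turns the particles into an estimate of the filter density $p_t$, and such estimates are analysed in (LeGland & Oudjane, 2004) and (Crisan & Míguez, 2014).

When the likelihood is unavailable, one can simulate an observation from each particle and compare it with the data. This idea appears in (Del Moral et al., 2001), in the convolution filters of (Rossi & Vila, 2006), and in filtering by approximate Bayesian computation, or ABC (Jasra et al., 2012). Recent generative filters are also built from simulated state–observation pairs (Al-Jarrah et al., 2026). For the resampled convolution filter (R-CF) with $n$ particles, bandwidth $h$ and nonnegative kernels, Theorem 5.2 of (Rossi & Vila, 2006) gives

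$$
\mathbb E\|p_t^n-p_t\|_{L_1}=(2^t-1)\Big[O(h^s)+O\big((nh^{d+q})^{-1/2}\big)\Big]. \tag{1}
$$

The best bandwidth yields $n^{-s/(2s+d+q)}$. The two dimensions likewise add up in the known rates for ABC posterior densities (Biau et al., 2015) and in the minimax theory of conditional density estimation (Li et al., 2022).

This paper shows that they need not add up. In the filter introduced here, neighbouring particles share their observation noises, and a tree search finds the few state–noise pairs that match the data. Under the Sobolev, moment, Hölder and boundedness assumptions of Section 2, its error at expected cost $O(n)$ is of order

$$
n^{-s/(2s+D)},\qquad D=d+q-\min(d,\alpha q),
$$

with $n/\log n$ in place of $n$ when $d=\alpha q$. We prove a lower bound with the same exponent for every $\alpha\in[0,1]$. We also prove that, on the same class of systems, every method based on independently simulated observations has worst-case error at least of order $n^{-s/(2s+d+q)}$, however it chooses its states.

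Several ingredients come from earlier work. Freezing the noise and searching for the inputs that reproduce the data is the principle of optimisation Monte Carlo (Meeds & Welling, 2015), the reverse sampler (Forneron & Ng, 2016) and robust optimisation Monte Carlo (Ikonomov & Gutmann, 2020). The last is the closest method that we know. Recombining independent draws is the principle of incomplete U-statistics (Blom, 1976), multiple matching (Lin et al., 2005) and product-form estimators (Kuntz et al., 2022). Our pruning rule is that of Lipschitz branch and bound (Piyavskii, 1972), and trees were used for particle kernel sums in (Klaas et al., 2005). To our knowledge, the exponent $D$, its attainment at linear cost and the corresponding lower bound are new.

Section 2 states the assumptions and Section 3 motivates the construction. Section 4 presents the filter and its convergence properties, and Section 5 the lower bounds. Section 6 treats the benchmark of (Rossi & Vila, 2006). Standard tools are recalled in Appendix A, and the proofs are in Appendix B.

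## 2. The filtering context

We study the system

$$
x_t=f_t(x_{t-1},\varepsilon_t),\qquad y_t=g_t(x_t,\eta_t), \tag{2}
$$

where $f_t,g_t$ are Borel functions that can be evaluated. The initial state $x_0\sim\pi_0$ and all the noises are independent and can be simulated.

Throughout, the law of $(x_t,y_t)$ given $y_{1:t-1}$ has a density $\bar p_t(x,y)$. The filter $\pi_t$ then has a density $p_t\propto\bar p_t(\cdot,y_t)$. We write $|\cdot|$ for the maximum norm, $\langle x\rangle=1+|x|$, and $\|\cdot\|$ for the $L_1$ norm of a function or the total variation norm of a measure.

Fix an integer $s\ge1$ and numbers $\alpha\in[0,1]$, $\beta\ge0$, $\nu>d+q+\beta q$ and $A<\infty$.

**Assumptions** (for all the times considered):

- **(H1)** $\mathbb E\|\bar p_t\|_{W^{s,1}(\mathbb R^{d+q})}\le A$.
- **(H2)** $\mathbb E(1+|x_t|+|y_t|)^\nu\le A$.
- **(H3)** There is a known function $\ell_t\ge0$ with $\mathbb E(1+\ell_t(\eta_t))^q\le A$ such that
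$$|g_t(x',\eta)-g_t(x,\eta)|\le \ell_t(\eta)\langle x\rangle^\beta|x'-x|^\alpha\quad\text{whenever }|x'-x|\le1 .$$
- **(H4)** The density of $y_t$ given $y_{1:t-1}$ is bounded by $A$.

**When $\alpha=0$, we take $\beta=0$ and drop (H3) and (H4).**

For $\beta=0$, (H1) and (H2) are the smoothness and moment conditions behind (1), in a form averaged over past observations. Assumption (H4) serves only to bound the cost. It follows from a bounded likelihood, which is assumed in Theorem 5.1 of (Rossi & Vila, 2006). Assumption (H3) is the new one, and it allows non-additive noise. No mixing and no continuity of $f_t$ are required.

Put

$$
\gamma=\min(d,\alpha q),\qquad D=d+q-\gamma=\max\{q,\ d+(1-\alpha)q\}.
$$

The kernels $K^x$ on $\mathbb R^d$ and $K^y$ on $\mathbb R^q$ are bounded, have integral one and vanish outside the unit ball. Set $K=K^x\otimes K^y$ and $\kappa=\|K\|\ge1$. Write $K_h^x=h^{-d}K^x(\cdot/h)$, and define $K_h^y$ and $K_h$ similarly. We say that $K$ has *order $s$* if its moments of degrees $1,\dots,s-1$ vanish. Symmetric nonnegative kernels have order 2 and $\kappa=1$.

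## 3. From the Convolution Filter to the Shared-Noise Filter

This section is motivation only. The R-CF draws predicted states $X_1,\dots,X_n$ and noises $\eta^1,\dots,\eta^n$, and normalises

$$
x\mapsto \frac1n\sum_{i=1}^nK_h^x(x-X_i)\,K_h^y\big(y_t-g_t(X_i,\eta^i)\big).
$$

About $nh^q$ terms survive the comparison with $y_t$, and they are spread over about $h^{-d}$ cells. This explains the quantity $nh^{d+q}$ in (1).

Giving each particle $m$ noises multiplies the number of matches by $m$. With independent noises it also multiplies the cost by $m$, which is why such a scheme is set aside in Section 3 of (Rossi & Vila, 2006).

Shared noises behave differently. Fix $\eta$ and a cube of side $r$. Except with probability $O(r^{\alpha q})$, one evaluation at the centre proves through (H3) that no state in the cube matches $y_t$. Most pairs can therefore be discarded without being evaluated.

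## 4. The Shared-Noise Convolution Filter (S-CF)

The parameters are $n$, a bandwidth $h\in(0,1]$ and a sharing level $m\in[1,h^{-\gamma}]$.

### 4.1. Kernel estimation of the optimal filter density

**Blocks.** Consider the dyadic cubes $B=2^Jh\,(k+[0,1)^d)$ with $J\ge0$ and $k\in\mathbb Z^d$. Those with $J=0$ are called *cells*. Let $m_B=2^{Jd}$ be the number of cells in $B$, and let $\Lambda_B=\sup_{x\in B}\langle x\rangle^{\beta q}$.

A cube is admissible if it is a cell or if $m_B\Lambda_B\le m$. The maximal admissible cubes partition $\mathbb R^d$ and are called *blocks*. If $\beta=0$, they form a regular grid.

**Groups.** Suppose that a block $B$ contains $n_B\ge1$ of the states $X_i$. List their indices cell by cell, and deal this list cyclically into $\lceil n_B/m_B\rceil$ groups. Doing so in each block partitions $\{1,\dots,n\}$ into groups $G$, which do not depend on the observation noises.

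**Estimate.** Each state is paired with every noise of its group:

$$
F_t(x,y)=\frac1n\sum_G\frac1{\#G}\sum_{i,j\in G}K_h^x(x-X_i)\,K_h^y\big(y-g_t(X_i,\eta^j)\big). \tag{3}
$$

The filter estimate is the normalised positive part

$$
p_t^n(x)=\frac{F_t^+(x,y_t)}{\int F_t^+(x',y_t)\,dx'} . \tag{4}
$$

If the denominator vanishes, we use the uniform density on $[0,1]^d$. For $m=1$ all groups are singletons, and with nonnegative kernels (4) is exactly the R-CF.

### 4.2. S-CF algorithm

- For $t=0$, set $\pi_0^n=\pi_0$.
- For $t\ge1$:

  (i) *Resampling step.* Draw $\bar X_1,\dots,\bar X_n$ independently from $\pi_{t-1}^n$.

  (ii) *Evolving step.* Draw independent copies $\varepsilon^i,\eta^i$ of $\varepsilon_t,\eta_t$. Put $X_i=f_t(\bar X_i,\varepsilon^i)$ and form the groups.

  (iii) *Matching step.* If a block is a cell, its groups are singletons and are evaluated directly. Otherwise, for each group $G$ of the block and each $j\in G$, visit the block. To *visit* a cube with centre $z$ and side $r$, test whether
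  $$|g_t(z,\eta^j)-y_t|\le h+\ell_t(\eta^j)\langle z\rangle^\beta r^\alpha. \tag{5}$$
  If (5) fails, discard the cube. If it holds and $r>h$, visit the $2^d$ children of the cube. If it holds and $r=h$, evaluate $g_t(X_i,\eta^j)$ for every $i\in G$ with $X_i$ in the cube.

  (iv) *Estimation step.* Compute (4) from the evaluated pairs, and put $\pi_t^n(dx)=p_t^n(x)\,dx$.

By (H3), a discarded pair satisfies $|g_t(X_i,\eta^j)-y_t|>h$ and contributes zero to (3). The search therefore computes (4) exactly.

### 4.3. Convergence properties of the S-CF filter

The first result concerns the estimates defined by (3) and (4), and uses none of (H1)–(H4).

**THEOREM 4.1 (a.s. $L_1$-convergence).** *Suppose that, for all $k\le t$ and all $x$, the variable $g_k(x,\eta_k)$ has a density bounded by $M$. Let $1\le m_n\le h_n^{-\gamma}$ and*

$$
h_n\to0,\qquad nm_nh_n^{d+q}\to\infty,\qquad nh_n^q/\log n\to\infty .
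$$

*Then, for almost every observation sequence, $\|p_t^n-p_t\|\to0$ almost surely.*

The next theorem is the main result. Expectations are taken over the simulations and the observations.

**THEOREM 4.2 (rate of convergence and cost).** *Assume (H1)–(H4), and let $K$ have order $s$. There is a constant $C$, depending only on $d,q,s,\alpha,\beta,\nu,A$ and the kernels, such that for all $t,n\ge1$, $h\le1$ and $1\le m\le h^{-\gamma}$,*

$$
\mathbb E\|p_t^n-p_t\|\le C\,u_t\Big[h^s+\frac1{\sqrt{n\,m\,h^{d+q}}}\Big],\qquad u_t=\sum_{k=0}^{t-1}\kappa^k. \tag{6}
$$

*In particular, $u_t=t$ for nonnegative kernels.*

*Each step uses $n$ draws of each noise and $n$ evaluations of $f_t$. The expected number of evaluations of $g_t$ is at most $Cn$ if $d\ne\alpha q$, and at most $Cn(1+mh^d\log 2m)$ if $d=\alpha q$.*

**COROLLARY 4.3.** *Under the same assumptions, for $n\ge3$, the S-CF can be tuned to use $O(n)$ evaluations per step on average and to satisfy*

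$$
\mathbb E\|p_t^n-p_t\|\le C u_t\begin{cases}n^{-s/(2s+D)}&\text{if }d\ne\alpha q,\\ (n/\log n)^{-s/(2s+D)}&\text{if }d=\alpha q.\end{cases}
$$

*Proof.* In the first case take $h=n^{-1/(2s+D)}$ and $m=h^{-\gamma}$. In the second, $D=q$, and we take $h=(n/\log n)^{-1/(2s+q)}$ and $m=\max(1,h^{-d}/\log n)$. $\square$

### 4.4. Comments

For $\alpha=0$ and nonnegative compactly supported kernels, (6) is the bound (1) for the R-CF itself, with $t$ in place of $2^t-1$. Every $\alpha>0$ gives a strictly better power of $n$. For example, if $s=2$, $d=4$, $q=3$ and $\alpha=1$, the number of simulator calls sufficient for accuracy $\epsilon$ drops from order $\epsilon^{-11/2}$ to order $\epsilon^{-4}$.

For $m_n=1$, the last condition of Theorem 4.1 follows from $nh_n^{d+q}\to\infty$. For our kernels, and outside a null set of observations, this removes the logarithm, the continuity assumption and the condition on $nh_n^{2q}$ from Theorem 5.1 of (Rossi & Vila, 2006).

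Cost is measured in simulator calls. With nonnegative kernels, (4) is a mixture of $n$ kernels and is sampled as in the R-CF. With signed kernels, sampling from (4) takes more arithmetic but no further calls.

## 5. Optimality of the rate

### 5.1. Lower bounds

A *simulation filter at time $t$* is any randomised procedure of the following kind. It receives $y_{1:t}$ and may know everything about (2) except the law of $\eta_t$. It has access to independent copies $\eta^1,\eta^2,\dots$ of $\eta_t$, which it treats as opaque random seeds. It adaptively chooses pairs $(x,j)$, and each such request returns $g_t(x,\eta^j)$ and $\ell_t(\eta^j)$. It then outputs a density $\hat p_t$.

The procedure has *cost $n$* on a class of systems if its expected number of requests is at most $n$ for each of them. It is *single-use* if it never uses an index $j$ twice.

The S-CF is a simulation filter. The R-CF is single-use, as is any method that draws each simulated observation afresh.

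**THEOREM 5.1 (minimax lower bounds).** *Fix $d,q,s,\alpha,\beta,\nu$, and let $\mathcal S$ be the class of systems satisfying (H1)–(H4). There are $A_0,c_0>0$ such that the following holds for $A\ge A_0$ and all $t,n\ge1$.*

*(i) Every simulation filter of cost $n$ on $\mathcal S$ satisfies*
$$\sup_{\mathcal S}\mathbb E\|\hat p_t-p_t\|\ge c_0\,n^{-s/(2s+D)}.$$

*(ii) Every single-use filter of cost $n$ on $\mathcal S$ satisfies*
$$\sup_{\mathcal S}\mathbb E\|\hat p_t-p_t\|\ge c_0\,n^{-s/(2s+d+q)}.$$

### 5.2. Comments

Both departures from the R-CF are needed. Part (ii) shows that regularity of $g_t$ does not improve the worst-case rate unless noises are reused. Part (i) with $\alpha=0$ shows that reuse does not improve it without regularity.

For $\alpha=1$, reading the noises would not help either. Suppose that both noise laws are unknown, and that a filter sees $n$ draws of each noise and evaluates $f_t,g_t$ for free. The case $r=1$ of our proof reveals whole seeds, so it still gives the lower bound $n^{-s/(2s+q)}$. Taking $x_t=\varepsilon_t$ with uninformative observations gives the classical bound $n^{-s/(2s+d)}$ for $L_1$ density estimation (Birgé, 1986). Together these give the exponent $\max(d,q)$.

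## 6. A case study

The benchmark used in (Rossi & Vila, 2006) is

$$
x_t=\frac{x_{t-1}}2+\frac{25x_{t-1}}{1+x_{t-1}^2}+8\cos(1.2t)+v_t,\qquad y_t=\frac{x_t^2}{20}+w_t,
$$

with nondegenerate Gaussian $x_0,v_t,w_t$. All our assumptions hold uniformly in $t$:

- Since $|x_t|\le|x_{t-1}|/2+21+|v_t|$, (H2) holds for every $\nu$.
- Each derivative in $(x_t,y_t)$ of their density given $x_{t-1}$ equals that density times a polynomial in $(x_t,v_t,w_t)$. Averaging gives (H1) for every $s$.
- (H3) holds with $\alpha=\beta=1$ and $\ell_t=1/10$.
- (H4) holds because the density of $w_t$ is bounded.

Here $d=q=1$. With a symmetric nonnegative kernel, (1) gives the order $2^t\,n^{-1/3}$, whereas Corollary 4.3 gives $t\,(\log n/n)^{2/5}$. This compares proved bounds; no numerical experiment is reported.

## 7. Conclusion

Under (H1)–(H4), the dimension that governs likelihood-free estimation of the filter density is $d+q-\min(d,\alpha q)$. A convolution filter attains it with as many noise draws as the R-CF and a comparable expected number of evaluations.

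When $d=\alpha q$, a factor $(\log n)^{s/(2s+q)}$ still separates our upper and lower bounds. The tuning requires $s$ and the modulus in (H3). We do not claim that the dependence on $t$ is optimal, and our bound remains geometric in $t$ for signed kernels.

## Appendix

## A. Elements of kernel estimation theory

**LEMMA A.1.** *Let $p\in L_1(\mathbb R^{d+q})$.*

*(i) If $K$ has order $s$, then $\|K_h*p-p\|\le Ch^s\|p\|_{W^{s,1}}$.*

*(ii) For almost every $y$, $\|(K_h*p)(\cdot,y)-p(\cdot,y)\|\to0$ as $h\to0$.*

*Proof.* Part (i) is Taylor's formula; see (Holmström & Klemelä, 1992). The norm in (ii) is at most

$$
Ch^{-q}\int_{|y'-y|\le h}\|p(\cdot,y')-p(\cdot,y)\|\,dy'+\|K_h^x*p(\cdot,y)-p(\cdot,y)\|.
$$

The first term tends to zero for almost every $y$, by Lebesgue's differentiation theorem for Bochner integrable functions. The second tends to zero by continuity of translations in $L_1$. $\square$

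**LEMMA A.2 (Yurinskii, 1976).** *Let $T_1,\dots,T_n$ be independent variables in a separable Banach space, with $\|T_j\|\le b$ and $\sum_j\mathbb E\|T_j\|^2\le v$. Put $Y=\|\sum_j(T_j-\mathbb ET_j)\|$. For an absolute constant $c_1>0$ and all $\epsilon>0$,*

$$
P(Y\ge\mathbb EY+\epsilon)\le\exp\{-c_1\epsilon^2/(v+b\epsilon)\}.
$$

We also use the following consequence of the triangle inequality. For integrable $u,v\ge0$ with $v\neq0$,

$$
\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|v\|}. \tag{7}
$$

If $u=0$, this holds with any density in place of $u/\|u\|$.

## B. Proofs

### B.1. Two lemmas on one step of the filter

Fix the past, and drop the index $t$ from $f,g,\ell$ and $F$. For a cell $c$, let $x_c$ be its centre and $n_c$ the number of states in it. Let $n_{G,c}$ count the states of group $G$ in $c$, and put

$$
\theta_c=\max_G\frac{n_{G,c}}{\#G}.
$$

**LEMMA B.1.** *For every configuration of states, a group of a block $B$ has at most $m_B$ members, and*

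$$
\sum_c\theta_c\langle x_c\rangle^{q-\nu}\le\frac C{mh^d}. \tag{8}
$$

*Proof.* Let $k_B=\lceil n_B/m_B\rceil$ for an occupied block. Cyclic dealing gives

$$
\frac{n_B}{2k_B}\le\Big\lfloor\frac{n_B}{k_B}\Big\rfloor\le\#G\le\Big\lceil\frac{n_B}{k_B}\Big\rceil\le m_B,\qquad n_{G,c}\le\frac{n_c}{k_B}+1 .
$$

For an occupied cell $c\subset B$, it follows that

$$
\theta_c\le\frac{2n_c}{n_B}+\frac{2k_B}{n_B}\le\frac{4n_c}{n_B}+\frac2{m_B}.
$$

Empty cells have $\theta_c=0$. Hence $\sum_{c\subset B}\theta_c\le6$.

Since $m_B\le m\le h^{-d}$, each block has side at most 1. Its parent $B'$ is not admissible, so for all $x\in B$,

$$
m<2^dm_B\Lambda_{B'}\le Cm_B\langle x\rangle^{\beta q}.
$$

The volume of $B$ is $m_Bh^d$, and $\langle x\rangle$ varies on $B$ by a factor of at most 2. Therefore

$$
\sum_{c\subset B}\theta_c\langle x_c\rangle^{q-\nu}\le\frac C{m_Bh^d}\int_B\langle x\rangle^{q-\nu}dx\le\frac C{mh^d}\int_B\langle x\rangle^{q+\beta q-\nu}dx .
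$$

Summing over the blocks proves (8), because $\nu>d+q+\beta q$. $\square$

Let $w$ be a measurable function with values in $[0,1]$, and put $w_i=w(\bar X_i,X_i)$. Let $F^w$ be (3) with the term $(i,j)$ multiplied by $w_i$. Write $\mathbb E_\eta$ for expectation given all the $(\bar X_i,X_i)$. The groups do not depend on the observation noises, so

$$
\mathbb E_\eta F^w(x,y)=\frac1n\sum_iw_iK_h^x(x-X_i)\,\mathbb E_\eta K_h^y\big(y-g(X_i,\eta)\big). \tag{9}
$$

This is an average of i.i.d. terms. Define

$$
N^w=F^w-\mathbb E_\eta F^w,\qquad S^w=\mathbb E_\eta F^w-\mathbb EF^w,
$$

$$
\lambda(y|x)=h^{-q}P(|g(x,\eta)-y|\le h),\qquad\Omega(x,y)=(1+|x|+|y|)^\nu .
$$

**LEMMA B.2.** *For every $y$,*

$$
\mathbb E_\eta\|N^w(\cdot,y)\|\le\frac C{nh^{q/2}}\sum_c\Big(\theta_c\sum_{i:X_i\in c}w_i\lambda(y|X_i)\Big)^{1/2}, \tag{10}
$$

$$
\mathbb E\|S^w(\cdot,y)\|\le\frac C{\sqrt n}\sum_c\Big(\mathbb E\big[w_1\mathbf 1_c(X_1)\lambda(y|X_1)^2\big]\Big)^{1/2}. \tag{11}
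$$

*If (H3) holds, or if $\alpha=0$, then, with the norm taken in $(x,y)$,*

$$
\mathbb E\|F^w-\mathbb EF^w\|\le C\sqrt{\frac{\mathcal M}{nmh^{d+q}}},\qquad\mathcal M=\mathbb E\big[w_1\Omega(X_1,g(X_1,\eta))\big]. \tag{12}
$$

*Proof.* Split $N^w$ and $S^w$ according to the cell containing $X_i$. The part due to one cell is supported, in $x$, by a cube of volume $(3h)^d$. Moreover,

$$
\mathbb E|K_h^y(y-g(x,\eta))|\le C\lambda(y|x),\qquad \mathbb E K_h^y(y-g(x,\eta))^2\le Ch^{-q}\lambda(y|x).
$$

Given the states, the part of $N^w$ due to $c$ is a sum over $j$ of independent centred terms. By the Cauchy–Schwarz inequality in $i$, its variance at $(x,y)$ is at most

$$
\frac C{n^2h^{2d+q}}\sum_G\frac{n_{G,c}}{\#G}\sum_{i\in G,\,X_i\in c}w_i\lambda(y|X_i).
$$

Bound $n_{G,c}/\#G$ by $\theta_c$, take the square root and integrate in $x$. This gives (10). The same argument applied to the i.i.d. average (9) gives (11).

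To prove (12), note that, for $x\in c$,

$$
\int\frac{dy}{\Omega(x_c,y)}=C\langle x_c\rangle^{q-\nu},\qquad\int\lambda(y|x)\,\Omega(x_c,y)\,dy\le C\,\mathbb E\,\Omega(x,g(x,\eta)).
$$

Integrate (10) in $y$, and apply the Cauchy–Schwarz inequality in $(c,y)$ with weight $\Omega(x_c,y)$. By (8) and Jensen's inequality,

$$
\mathbb E\|N^w\|\le\frac C{nh^{q/2}}\,(mh^d)^{-1/2}(n\mathcal M)^{1/2},
$$

which is of the required order.

If $\alpha=0$, then $m=1$. Use $\lambda^2\le h^{-q}\lambda$ in (11), and repeat the weighted argument with $\sum_c\langle x_c\rangle^{q-\nu}\le Ch^{-d}$. This bounds $\mathbb E\|S^w\|$ as required.

If $\alpha>0$, then (H3) gives, for every $x\in c$,

$$
\lambda(y|x)\le\bar\lambda_c(y):=h^{-q}P\big(|g(x_c,\eta)-y|\le h+\ell(\eta)\langle x_c\rangle^\beta h^\alpha\big).
$$

We have $\int\bar\lambda_c\,dy\le2^qA\langle x_c\rangle^{\beta q}h^{\alpha q-q}$ and $\int\lambda(y|x)\,dy=2^q$. Use $\lambda^2\le\bar\lambda_c\lambda$ in (11), and apply the Cauchy–Schwarz inequality first in $y$ and then in $c$:

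$$
\begin{aligned}
\mathbb E\|S^w\|&\le C\sqrt{\frac{h^{\alpha q-q}}n}\sum_c\Big(\langle x_c\rangle^{\beta q}\,\mathbb E[w_1\mathbf 1_c(X_1)]\Big)^{1/2}\\
&\le C\sqrt{\frac{h^{\alpha q-q}}n}\Big(\sum_c\langle x_c\rangle^{\beta q-\nu}\Big)^{1/2}\mathcal M^{1/2}
\le C\sqrt{\frac{h^{\alpha q}\mathcal M}{nh^{d+q}}}.
\end{aligned}
$$

Since $h^{\alpha q}\le1/m$, (12) follows. $\square$

In what follows, $Q$ denotes the Markov kernel giving the law of $(x_t,y_t)$ from $x_{t-1}$.

### B.2. Proof of Theorem 4.1

Almost every $y_{1:t}$ has the following properties for each $k\le t$: the function $\bar p_k(\cdot,y_k)$ has a finite positive integral, and Lemma A.1(ii) holds for $\bar p_k$ at $y_k$. Fix such a sequence.

Say that $\xi_n\to0$ *completely* if $\sum_nP(|\xi_n|>\epsilon)<\infty$ for every $\epsilon>0$. We prove complete convergence by induction on $t$. Suppose that $\Delta_n=\|\pi_{t-1}^n-\pi_{t-1}\|\to0$ completely; this is trivial for $t=1$.

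In this proof, functions of $(x,y)$ are evaluated at $y=y_t$ and their norms are taken in $x$. Writing $N,S$ for $N^w,S^w$ with $w\equiv1$, we have

$$
F-\bar p_t=N+S+K_h*\big((\pi_{t-1}^n-\pi_{t-1})Q\big)+(K_h*\bar p_t-\bar p_t).
$$

The third term has norm at most $\kappa M\Delta_n$. The fourth tends to zero.

Fix $R$, and let $\tau_R=P(|x_t|>R\mid y_{1:t-1})$. Apply (10), (8) and (11) with $w_i=\mathbf 1\{|X_i|\le R\}$, using $\lambda\le2^qM$. Bound the contribution of the other states by the triangle inequality. Given the past, this yields

$$
\mathbb E_\eta\|N\|\le\frac{C_R}{\sqrt{nmh^{d+q}}}+\frac{2\kappa M}n\#\{i:|X_i|>R\},
$$

$$
\mathbb E\|S\|\le\frac{C_R}{\sqrt{nh^d}}+2\kappa M(\tau_R+\Delta_n).
$$

Here $nh^d\ge nmh^{d+q}\to\infty$. By Hoeffding's inequality, the proportion of states with $|X_i|>R$ is at most $\tau_R+\Delta_n+\epsilon$, except with probability $e^{-2n\epsilon^2}$.

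Given the states, let $T_j$ be the contribution of $\eta^j$ to $F$. Then $\|T_j\|\le C/(nh^q)$ and $\mathbb E_\eta\|T_j\|\le\kappa M/n$. By Lemma A.2,

$$
P(\|N\|>\mathbb E_\eta\|N\|+\epsilon)\le e^{-c_\epsilon nh^q}.
$$

The $n$ terms of (9) have norm at most $\kappa M/n$. So $\|S\|$ exceeds its conditional mean by $\epsilon$ with probability at most $e^{-c_\epsilon n}$.

All these exceptional probabilities are summable. Since $\tau_R\to0$ as $R\to\infty$, we conclude that $\|F-\bar p_t\|\to0$ completely. Taking the positive part of $F$ does not increase this distance, and (7) completes the induction. The Borel–Cantelli lemma gives the theorem. $\square$

### B.3. Proof of Theorem 4.2: the error

We compare unnormalised densities, so that (7) is used only once. Let $\Gamma_t(x,y_{1:t})$ be the joint density of $(x_t,y_{1:t})$. Regard the algorithm as a function of an arbitrary sequence $y_{1:t}$ and of independent random numbers. Define $Z_0=1$ and

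$$
Z_t=Z_{t-1}\int F_t^+(x,y_t)\,dx,\qquad\hat\Gamma_t=Z_tp_t^n=Z_{t-1}F_t^+ .
$$

With expectation over the random numbers only, put

$$
e_t=\mathbb E\iint|\hat\Gamma_t-\Gamma_t|\,dx\,dy_{1:t}.
$$

Set $\Gamma_0=\hat\Gamma_0=\pi_0$ and $e_0=0$. Multiplying (7) by the density of $y_{1:t}$ and integrating gives

$$
\mathbb E\|p_t^n-p_t\|\le2e_t. \tag{13}
$$

Fix $y_{1:t-1}$ and the earlier random numbers, and write $Z=Z_{t-1}$. As in the coupling of (Devroye, 1987) used by (Rossi & Vila, 2006), we isolate the common part of two measures. Put

$$
\rho=\min(\hat\Gamma_{t-1},\Gamma_{t-1}),\qquad w_i=(\rho/\hat\Gamma_{t-1})(\bar X_i),
$$

with $0/0=0$. For $t=1$, take $\rho=\pi_0$ and $w_i=1$.

By (9), $Z\,\mathbb EF^w=K_h*(\rho Q)$. Since $\Gamma_t=\Gamma_{t-1}Q$,

$$
ZF-\Gamma_t=Z(F^w-\mathbb EF^w)+ZF^{1-w}-K_h*\big((\Gamma_{t-1}-\rho)Q\big)+(K_h*\Gamma_t-\Gamma_t). \tag{14}
$$

Convolutions and norms here are in $(x_t,y_t)$. The expected norms of the two middle terms add up to at most

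$$
\kappa\|\hat\Gamma_{t-1}-\rho\|+\kappa\|\Gamma_{t-1}-\rho\|=\kappa\|\hat\Gamma_{t-1}-\Gamma_{t-1}\|.
$$

For the first term we use (12). Since $\rho\le\Gamma_{t-1}$, the moment $\mathcal M$ is controlled by the true law:

$$
Z\mathcal M=\int\Omega\,d(\rho Q)\le\iint\Omega\,\Gamma_t\,dx\,dy_t .
$$

The expected norm of the first term is therefore at most

$$
\frac C{\sqrt{nmh^{d+q}}}\Big(Z\iint\Omega\,\Gamma_t\,dx\,dy_t\Big)^{1/2}.
$$

Now integrate over $y_{1:t-1}$ and the earlier random numbers. For the first term, use the Cauchy–Schwarz inequality, (H2) and $\mathbb E\int Z\,dy_{1:t-1}\le1+e_{t-1}$. For the last term of (14), use (H1) and Lemma A.1(i). Since $|ZF^+-\Gamma_t|\le|ZF-\Gamma_t|$, we obtain

$$
e_t\le\kappa e_{t-1}+Ch^s+C\sqrt{\frac{1+e_{t-1}}{nmh^{d+q}}}.
$$

Put $\Delta=Ch^s+C\sqrt{2/(nmh^{d+q})}$. If $u_t\Delta\le1$, induction gives $e_k\le u_k\Delta\le1$ for all $k\le t$, and (13) proves (6). If $u_t\Delta>1$, then (6) follows from $\|p_t^n-p_t\|\le2$. $\square$

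### B.4. Proof of Theorem 4.2: the cost

A noise whose block is a cell costs one evaluation. This covers $\alpha=0$.

Consider a noise $\eta^j$ in a group $G$ of a block $B$ of side $2^Jh$, with $J\ge1$. Then $m_B\Lambda_B\le m$. Given $y_{1:t-1}$ and all simulated variables up to step (ii), the observation $y_t$ has a density bounded by $A$.

A subcube of side $r$ satisfies $h\le r\le r^\alpha$. Given the states, the probability that (5) holds for it is therefore at most

$$
2^qA\,\mathbb E\big(h+\ell(\eta)\langle z\rangle^\beta r^\alpha\big)^q\le2^qA^2\Lambda_Br^{\alpha q}.
$$

There are $m_B2^{-id}$ subcubes of side $2^ih$. For $i\ge1$, each one satisfying (5) causes at most $2^d$ further evaluations. A cell $c$ satisfying (5) causes at most $n_{G,c}$, and $\sum_cn_{G,c}\le m_B$ by Lemma B.1. The expected cost of $\eta^j$ is thus at most

$$
1+C\Lambda_Bm_B\sum_{i=0}^J2^{-id}(2^ih)^{\alpha q}\le1+Cmh^{\alpha q}\sum_{i=0}^J2^{i(\alpha q-d)}.
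$$

Using $2^{Jd}\le m\le h^{-\gamma}$, the last term is bounded by

- $Cmh^{\alpha q}\le C$ if $\alpha q<d$;
- $C(mh^d)^{\alpha q/d}\le C$ if $\alpha q>d$;
- $Cmh^d\log2m$ if $\alpha q=d$.

Summing over the $n$ noises completes the proof. $\square$

### B.5. Proof of Theorem 5.1

We use Assouad's method; see (Tsybakov, 2009). The systems are built so that earlier requests with a seed locate its value in a new region only to within a distance $r^\alpha$.

**The systems.** The states are i.i.d. with a density $\mu\in C_c^\infty$ equal to $\mu_0>0$ on $[0,1]^d$.

Let $\Phi$ be the 16-periodic function with $\Phi(u)=u$ on $[-4,4]$ and $\Phi(u)=8-u$ on $[4,12]$, applied coordinatewise. Let $U$ be uniform on $(\mathbb R/16\mathbb Z)^q$. Let $\Sigma$ be independent of $U$, with a smooth density supported in $[-1,1]^q$. The density $p_*$ of $\Sigma+\Phi(U)$ belongs to $C_c^\infty$ and equals $8^{-q}$ on $[-3,3]^q$. At times other than $t$, the observations are pure noise with density $p_*$.

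Let $1/h$ be an integer and let $r\in\{h,1\}$. Partition $[0,1]^d$ into cubes $I_j$ of side $r$ and centres $a_j$. Partition $[0,1]^q$ into cubes $I_k'$ of side $h$ and centres $b_k$. Fix three nonzero smooth functions:

- $\phi$, supported in $(-\frac12,\frac12)^d$, with $0\le\phi\le1$ and $\phi=1$ on $[-\frac14,\frac14]^d$;
- $\chi$, odd and supported in $(-\frac14,\frac14)^d$, with $|\chi|\le\frac14$;
- $\psi$, supported in $(-\frac14,\frac14)^q$, with $0\le\psi\le\frac12$.

Put $\phi_j=\phi((\cdot-a_j)/r)$ and $\chi_j=\chi((\cdot-a_j)/r)$. For an array of signs $\omega=(\omega_{jk})$, put

$$
\Psi_j(y)=h^s\sum_k\omega_{jk}\,\psi\big((y-b_k)/h\big).
$$

The seed is $\eta=(\Sigma,U,(\xi_j,\zeta_j)_j)$. The $\xi_j$ are uniform on $[0,1]^q$, independent of each other and of $(\Sigma,U)$. Set

$$
U_j=U+r^\alpha\xi_j,\qquad V_j=\Sigma+\Phi(U_j).
$$

Let $\sigma_j=\pm1$ be the slope of $\Phi$ at the first coordinate of $U_j$. Given the preceding variables, the $\zeta_j\in\{-1,1\}$ are independent with means $\sigma_j\Psi_j(V_j)$. With $e$ the first basis vector of $\mathbb R^q$, define

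$$
g_t(x,\eta)=\Sigma+\Phi\Big(U+\sum_j\big[r^\alpha\phi_j(x)\xi_j+h\chi_j(x)\zeta_je\big]\Big).
$$

Only the law of the seed depends on $\omega$.

**The systems belong to $\mathcal S$.** The terms of the sum have disjoint supports in $x$. The sum is bounded by $2r^\alpha$ and has Lipschitz constant at most $Cr^{\alpha-1}$. Since $\Phi$ is 1-Lipschitz, (H3) holds with a constant $\ell_t$ that does not depend on $h,r,\omega$.

We next compute the likelihood. If all the $\chi_j(x)$ vanish, translation invariance of $U$ shows that $g_t(x,\eta)$ has density $p_*$. If $\chi_j(x)\ne0$, then $\phi_j(x)=1$. Put $v=h\chi_j(x)e$. For bounded measurable $\varphi$,

$$
\mathbb E\varphi(g_t(x,\eta))=\frac12\sum_\pm\mathbb E\Big[\big(1\pm\sigma_j\Psi_j(V_j)\big)\,\varphi\big(\Sigma+\Phi(U_j\pm v)\big)\Big].
$$

The terms without $\Psi_j$ contribute $\int\varphi\,p_*$. When $\Psi_j(V_j)\ne0$, we have $\Phi(U_j)\in[-1,2]^q$. No corner of $\Phi$ is then crossed, and $\Sigma+\Phi(U_j\pm v)=V_j\pm\sigma_jv$. For either value of $\sigma_j$, the other terms equal

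$$
\tfrac12\,\mathbb E\big[\Psi_j(V_j)\big(\varphi(V_j+v)-\varphi(V_j-v)\big)\big].
$$

Since $V_j$ has density $p_*$, the likelihood is

$$
p_\omega(y|x)=p_*(y)+8^{-q}h^s\sum_{j,k}\omega_{jk}\,\Theta\Big(\frac{x-a_j}r,\frac{y-b_k}h\Big), \tag{15}
$$

where

$$
\Theta(u,z)=\tfrac12\big[\psi(z-\chi(u)e)-\psi(z+\chi(u)e)\big].
$$

The function $\Theta$ is smooth, nonzero, odd in $u$ and supported in $(-\frac12,\frac12)^{d+q}$.

Because $r\ge h$, the derivatives of $\mu(x)p_\omega(y|x)$ up to order $s$ are uniformly bounded. Their supports lie in a fixed compact set. Oddness shows that $y_t$ has density $p_*$ for every $\omega$. Hence (H1)–(H4) hold with a constant $A_0$ independent of $h,r,\omega$. For $y_t=y\in I_k'$, the filter density is

$$
p_\omega(x|y)=\mu(x)+\mu_0h^s\sum_j\omega_{jk}\,\Theta\Big(\frac{x-a_j}r,\frac{y-b_k}h\Big). \tag{16}
$$

**The information in the requests.** We enlarge the transcript of the procedure. When a seed is first used, record its $(\Sigma,U)$. When it is first used at a point of $I_j$, record its $(\xi_j,\zeta_j)$. These records determine all the answers.

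Let $P_{\omega,y}$ be the law, given $y_t=y$, of this transcript together with $y_{1:t-1}$ and the internal randomness. Let $R_j$ count the requests made in $I_j$. The cost constraint gives

$$
\int_{[0,1]^q}\sum_j\mathbb E_{\omega,y}R_j\,dy\le8^qn. \tag{17}
$$

Let $\omega'$ differ from $\omega$ only at $(j,k)$. Given $(\Sigma,U)$, the pairs $(\xi_i,\zeta_i)$ of a seed are independent. So the only conditional laws that change are those of a newly recorded $\zeta_j$ with $V_j\in I_k'$. For such a record the two means are $\pm b$, with $0\le b\le h^s/2$. The Kullback–Leibler divergence is then

$$
b\log\frac{1+b}{1-b}\le4b^2\le h^{2s}.
$$

Given the history and $(\Sigma,U)$, the coordinates of a new $U_j$ are independent and uniform on intervals of length $r^\alpha$. In one period, the preimage under $\Phi$ of an interval of length $h$ has length at most $2h$. The conditional probability that $V_j\in I_k'$ is therefore at most

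$$
\delta=(2h/r^\alpha)^q.
$$

A single-use filter chooses $x$ before anything about the seed is recorded. For it, $V_j$ has conditional density $p_*$, and we may take $\delta=h^q$.

Apply the chain rule to the first $L$ requests and let $L\to\infty$. For almost every $y\in[0,1]^q$, the procedure terminates almost surely under both laws, and

$$
\mathrm{KL}(P_{\omega,y},P_{\omega',y})\le h^{2s}\delta\,\mathbb E_{\omega,y}R_j. \tag{18}
$$

**Assouad's argument.** For $y\in I_k'$, let $\mathrm{TV}_j(y)$ be the average over $\omega$ of $\frac12\|P_{\omega,y}-P_{\omega',y}\|$. There are $r^{-d}$ indices $j$. By Pinsker's and Jensen's inequalities, (17) and (18) give

$$
\int_{[0,1]^q}r^d\sum_j\mathrm{TV}_j(y)\,dy\le\big(8^qnh^{2s}\delta r^d\big)^{1/2}.
$$

Put $\vartheta(z)=\int|\Theta(u,z)|\,du$. By (16), the filter densities for $\omega$ and $\omega'$ are at distance $2\mu_0h^sr^d\vartheta((y-b_k)/h)$ in $L_1(I_j)$. Averaged over $\omega$, the risk on $I_j$ given $y_t=y$ is therefore at least

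$$
\mu_0h^sr^d\,\vartheta\big((y-b_k)/h\big)\,\big(1-\mathrm{TV}_j(y)\big).
$$

Sum over $j$ and integrate against $p_*$ on $[0,1]^q$:

$$
\max_\omega\mathbb E_\omega\|\hat p_t-p_t\|\ge8^{-q}\mu_0h^s\Big[\int\vartheta-\|\vartheta\|_\infty\big(8^qnh^{2s}\delta r^d\big)^{1/2}\Big]. \tag{19}
$$

We have $\delta r^d\le2^qh^{D'}$ in each of the following cases:

| Filter | $r$ | $D'$ |
|---|---|---|
| arbitrary | $h$ | $d+(1-\alpha)q$ |
| arbitrary | $1$ | $q$ |
| single-use | $h$ | $d+q$ |

Take $1/h=\lceil C_1n^{1/(2s+D')}\rceil$, with $C_1$ so large that the bracket in (19) is at least $\frac12\int\vartheta$. The risk is then at least $c_0n^{-s/(2s+D')}$. The first two rows prove (i), and the third proves (ii). $\square$
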